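# A Hybrid Projection Algorithm with Fixed Mappings Has Worst-Case Error of Order $n^{-1/4}$, Already for Two Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the iterates of the hybrid projection algorithm of Cianciaruso, Marino, Muglia, and Yao come to satisfy the individual equations of the system being solved. If the mappings and step sizes do not depend on $n$, the error of the $n$th iterate is $O(n^{-1/4})$. No better dimension-free bound is possible, even for the best iterate and even for the projections onto a polyhedron and a hyperplane. If the mappings may vary, a positive sequence is a lower bound for the errors of some instance if and only if it belongs to $\ell^4$.

## 1. Introduction

In this paper, we ask how far the strong convergence theorem of Cianciaruso, Marino, Muglia, and Yao [1] can be made quantitative. Let $C$ be a closed convex subset of a real Hilbert space $H$. The data are

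(i) an $\alpha$-inverse strongly monotone mapping $A:C\to H$ and a $\beta$-inverse strongly monotone mapping $B:C\to H$;

(ii) firmly nonexpansive mappings $T_n,V_n$, which we take from $H$ into $C$, as in the applications in [1];

(iii) a $k$-strict pseudocontraction $S:C\to C$, with $S_k=kI+(1-k)S$.

Put $U_n=T_n(I-r_nA)$, $W_n=V_n(I-\lambda_nB)$, and $Q_n=S_kW_nU_n$. Starting from $x_1\in C_1=C$, the algorithm is
$$
\begin{gathered}
y_n=\alpha_nx_n+(1-\alpha_n)Q_nx_n,\\
C_{n+1}=\{w\in C_n:\|y_n-w\|\le\|x_n-w\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1.
\end{gathered}\tag{1.1}
$$
Let $F$ be the set of common fixed points of $S$ and of all $U_n,W_n$. We always assume that, for some $a\in[0,1)$ and $\nu\in(0,1)$,
$$
F\ne\emptyset,\qquad 0\le\alpha_n\le a,\qquad 0<r_n\le2\alpha(1-\nu),\qquad 0<\lambda_n\le2\beta(1-\nu).\tag{1.2}
$$
By [1, Theorem 3.1], $x_n\to P_Fx_1$ if the step sizes stay away from zero and each of $(U_n)$, $(W_n)$ converges pointwise to a mapping whose fixed points are the common fixed points of that sequence. Mixed equilibrium problems and variational inequalities are obtained by taking resolvents and metric projections for $T_n$ and $V_n$.

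*Definition 1.1.* The *error* of $x\in C$ at step $n$ is
$$
\operatorname{err}_n(x)=\max\{\|x-U_nx\|,\ \|x-W_nx\|,\ \|x-Sx\|\}.
$$

Methods that project the starting point onto outer approximations of the solution set go back to Haugazeau [2]. They were developed by Solodov and Svaiter [3], Bauschke and Combettes [4], and Nakajo and Takahashi [5]. The nested sets in (1.1) are due to Takahashi, Takeuchi, and Kubota [6]. The standard argument (see [4]) shows that $\|x_n-Q_nx_n\|$ is square summable, so *some* iterate among the first $N$ has residual $O(N^{-1/2})$ for the product $Q_n$. This argument gives no rate for a prescribed iterate. Moreover, passing from the product to its factors, as in Steps 5–7 of the proof in [1], costs a square root. We know of no earlier result that settles either point.

More is known for other methods. The residual is $O(n^{-1/2})$ for the Krasnosel'skii–Mann iteration with constant parameter [7]. It is $O(n^{-1})$ for Halpern's iteration with suitable parameters [8], and this is optimal [9]. Polynomial estimates for cyclic projections onto subspaces are given in [10].

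Here we prove three results.

1. For fixed mappings and step sizes, every iterate has error $O(n^{-1/4})$ (Theorem 3.1). The proof shows that the iterates follow Browder's approximating curve [11].
2. The exponent $1/4$ is optimal for two metric projections, for every prescribed sequence $(\alpha_n)\subset[0,a]$, when the dimension is unrestricted (Theorem 3.4). Thus the loss of a square root is real. As in the lower bounds of Nemirovski and Yudin [12], the example keeps introducing new coordinates.
3. Under the full hypotheses of [1, Theorem 3.1], the possible positive lower bounds for the errors are exactly the positive sequences in $\ell^4$ (Theorem 3.6).

## 2. Preliminaries

We translate so that $x_1=0$, and we write
$$
x^*=P_Fx_1,\quad R=\|x_1-x^*\|,\quad g_n=x_n-Q_nx_n,\quad t_n=\frac{1-\alpha_n}2,\quad\theta=\frac{1-a}2.
$$
Thus $\theta\le t_n\le1/2$. The mappings $U_n,W_n$ are nonexpansive, and so is $S_k$ (see [13]). The set $C_{n+1}$ is the intersection of $C_n$ with the half-space
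$$
\{w:\langle g_n,x_n-w\rangle\ge t_n\|g_n\|^2\},\tag{2.1}
$$
which we call the $n$th *cut*. Every cut contains $F$. Since $\langle x_n,w-x_n\rangle\ge0$ for $w\in C_n$, we have
$$
\|x_n\|^2+\|x^*-x_n\|^2\le R^2,\qquad
D_n:=\|x_{n+1}\|^2-\|x_n\|^2\ge\|x_{n+1}-x_n\|^2\ge\theta^2\|g_n\|^2.\tag{2.2}
$$

**Lemma 2.1.** *Let $L=4/((1-k)\sqrt\nu)$. Then $\operatorname{err}_n$ is $(L/2)$-Lipschitz, and*
$$
\operatorname{err}_n(x)\le L\sqrt{\|x-Q_nx\|\,\|x-x^*\|},\qquad x\in C.
$$

*Proof.* The Lipschitz property follows from $I-S=(I-S_k)/(1-k)$. Put $u=U_nx$, $v=W_nu$, and $d=r_n(Ax-Ax^*)$. By (i) and (ii),
$$
\|u-x^*\|^2\le\|x-x^*\|^2-\Big(\frac{2\alpha}{r_n}-1\Big)\|d\|^2-\|x-u-d\|^2\le\|x-x^*\|^2-\nu\|x-u\|^2.
$$
The same estimate holds for $W_n$. With $h^2=\|x-Q_nx\|\,\|x-x^*\|$, we obtain
$$
\nu(\|x-u\|^2+\|u-v\|^2)\le\|x-x^*\|^2-\|Q_nx-x^*\|^2\le2h^2.
$$
Hence $\sigma:=\|x-u\|+\|u-v\|\le2h/\sqrt\nu$. Finally, $\|x-W_nx\|\le2\sigma$ and $\|x-S_kx\|\le\|x-Q_nx\|+\sigma\le\sqrt2h+\sigma$. ∎

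In particular, if $U_n$ and $W_n$ do not depend on $n$, then $F=\operatorname{Fix}(Q)$, where $Q=Q_n$.

**Lemma 2.2** (see [11]). *Let $Q:C\to C$ be nonexpansive, let $0\in C$, and let $x^*$ be the fixed point of $Q$ nearest to $0$. For $\Lambda>0$ there is a unique $z(\Lambda)\in C$ with $Qz(\Lambda)=(1+1/\Lambda)z(\Lambda)$, and $z(\Lambda)\to x^*$ as $\Lambda\to\infty$.*

Browder assumes that $C$ is bounded; the general case follows by restriction to the invariant set $\{x\in C:\|x-x^*\|\le R\}$. The monotonicity of $I-Q$ gives $\|z(\Lambda)\|^2+\|z(\Lambda)-x^*\|^2\le R^2$ and
$$
\|z(\Lambda')-z(\Lambda)\|^2\le\frac{\Lambda'-\Lambda}{\Lambda'+\Lambda}\big(\|z(\Lambda')\|^2-\|z(\Lambda)\|^2\big).\tag{2.3}
$$
So $z(\cdot)$ is continuous and its norm is nondecreasing.

## 3. Main Theorems

**Theorem 3.1.** *Assume (1.2), and suppose that $T_n,V_n,r_n,\lambda_n$ do not depend on $n$. Then, for every $N\ge1$,*
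$$
\operatorname{err}_N(x_N)\le\frac{8L}{\sqrt\theta}\,\frac R{N^{1/4}},\qquad
\|x_N-Qx_N\|\le\frac{18}{\sqrt\theta}\,\frac R{N^{1/4}}.
$$

*Proof.* We may assume $x_N\ne x^*$ and, by scaling, $R=1$. For $n\le N$ we then have $\|x_n\|<1$, so $g_n\ne0$ and $D_n>0$.

The function $\Lambda\mapsto\|z(\Lambda)\|^2-1/\Lambda$ is an increasing bijection of $(0,\infty)$ onto $(-\infty,1)$. We can therefore define $\Lambda_n$, $\mu_n=1/\Lambda_n$, and $z_n=z(\Lambda_n)$ by
$$
\|z_n\|^2=\|x_n\|^2+\mu_n.
$$
Then $1\le\Lambda_1<\dots<\Lambda_N$.

*Step 1.* $\|x_n-z_n\|^2\le3\mu_n$.

Put $w=Qz_n=(1+\mu_n)z_n$. For $j\le n$ we have $\|x_j\|\le\|z_n\|$, hence $\langle z_n,z_n-x_j\rangle\ge0$. Consequently
$$
\|Qx_j-w\|\le\|x_j-z_n\|\le\|x_j-w\|,
$$
and so $\|y_j-w\|\le\|x_j-w\|$. Thus $w\in C_n$, which gives
$$
\langle x_n,z_n\rangle\ge\frac{\|x_n\|^2}{1+\mu_n}\ge(1-\mu_n)\|x_n\|^2.
$$
Expanding $\|x_n-z_n\|^2$ proves the claim.

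*Step 2.* If $m<n\le N$ and $\Delta=\|x_n\|^2-\|x_m\|^2$, then
$$
\frac1{\|g_m\|^2}\le\Lambda_N\left(\frac{48}{(\Delta+\mu_N)^2}+\frac{32(\Lambda_n-\Lambda_m)}\Delta\right).\tag{3.1}
$$

Put $\eta=1-\Lambda_m/\Lambda_n$. We have $0\le\|z_n\|^2-\|z_m\|^2=\Delta-(\mu_m-\mu_n)$. Hence
$$
\mu_m=\mu_n+\eta\mu_m\le2\mu_n+\eta\Delta,
$$
and (2.3) gives $\|z_n-z_m\|^2\le\eta\Delta$. By Step 1,
$$
\|x_m-z_n\|^2\le6\mu_m+2\eta\Delta\le12\mu_n+8\eta\Delta.
$$
On the other hand, by the monotonicity of $I-Q$,
$$
\|g_m\|\,\|x_m-z_n\|\ge\langle g_m,x_m-z_n\rangle\ge\mu_n\langle z_n,z_n-x_m\rangle\ge\frac{\mu_n}2(\Delta+\mu_n).
$$
The last two inequalities imply (3.1).

*Step 3.* $\Lambda_N\ge\theta\sqrt N/15$.

Put $E_m=\|x_N\|^2-\|x_m\|^2$, so that $D_m=E_m-E_{m+1}$. For $m<N$, let $n(m)$ be the first index $n>m$ with $E_n\le E_m/2$. We use (3.1) with $n=n(m)$, for which $\Delta\ge E_m/2$. First,
$$
\sum_{m<N}\frac{D_m}{(E_m/2+\mu_N)^2}\le\int_0^\infty\frac{dE}{(E/2+\mu_N)^2}=2\Lambda_N.
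$$
Next fix $j<N$. The indices with $m\le j<n(m)$ satisfy $E_j\le E_m<2E_j$, and the sum of their $D_m$ is at most $2E_j$. Therefore
$$
\sum_{m<N}\frac{2D_m}{E_m}(\Lambda_{n(m)}-\Lambda_m)
=\sum_{j<N}(\Lambda_{j+1}-\Lambda_j)\sum_{m:\,m\le j<n(m)}\frac{2D_m}{E_m}\le4\Lambda_N.
$$
By (2.2) and (3.1),
$$
\theta^2(N-1)\le\sum_{m<N}\frac{D_m}{\|g_m\|^2}\le224\Lambda_N^2.
$$
Since $\Lambda_N\ge1$, the claim follows.

*Step 4.* Conclusion.

We have $\|z_N-Qz_N\|\le\mu_N\le1$ and $\|z_N-x^*\|\le1$. Lemma 2.1 and Step 1 give
$$
\operatorname{err}_N(x_N)\le L\sqrt{\mu_N}+\tfrac L2\sqrt{3\mu_N},\qquad\|x_N-Qx_N\|\le(2\sqrt3+1)\sqrt{\mu_N}.
$$
Now apply Step 3. ∎

*Remark 3.2.* Every nonexpansive $Q:C\to C$ with a fixed point is covered: take $A=B=0$, $T_n=V_n=P_C$, $S=Q$, and $k=0$. The proof uses only (2.2) and the fact that $x_n$ is the projection of $x_1$ onto a closed convex set containing the intersection of $C$ with the earlier cuts. Hence the same bounds hold for the CQ method of [5].

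We turn to the lower bounds. Let $X$ be a Hilbert space, identified with the hyperplane $X\times\{0\}$ of $H=X\times\mathbb R$. For a closed convex set $K\subset H$ meeting $X$, consider (1.1) with
$$
C=H,\quad A=B=0,\quad S=I,\quad T_n=P_K,\quad V_n=P_X,\quad x_1=0.\tag{3.2}
$$
Then $Q=P_XP_K$, all iterates lie in $X$, and $\operatorname{err}_n(x_n)=\operatorname{dist}(x_n,K)$.

If $X=\mathbb R$ and $K$ is the epigraph of a flat decreasing convex function $\psi$, the algorithm advances by about $\psi|\psi'|$ per step. The next lemma stretches each such step into about $1/(\psi|\psi'|)$ steps.

**Lemma 3.3.** *There are $\Gamma\ge2$ and $\varepsilon,c_0>0$, depending only on $a$, with $c_0\ge2\varepsilon$ and the following property. Let $(\alpha_n)\subset[0,a]$, and let $\psi\in C^2[0,1]$ satisfy $\psi(1)=0$ and, on $[0,1)$,*
$$
\psi>0>\psi',\qquad\psi''\ge\Gamma|\psi'|,\qquad\psi\psi''+(\psi')^2\le\varepsilon.\tag{3.3}
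$$
*Put $\gamma=-\psi\psi'$. Then there is an instance of (3.2), with $X=\ell^2$ and $R\le1$, whose steps split into consecutive cycles $i=1,2,\dots$, and there are numbers $0=\rho_1<\rho_2<\cdots$ tending to $1$, such that*

(1) *$\theta\gamma(\rho_i)/2\le\rho_{i+1}-\rho_i\le\gamma(\rho_i)$;*

(2) *$\operatorname{dist}(x_n,K)\ge\psi(\rho_i)/2$ for every step $n$ of cycle $i$;*

(3) *cycle $i$ has $m_i+1$ steps. Here $m_i=0$ if $i=1$ or $\rho_{i-1}<1/2$. Otherwise $m_i$ is any integer in $[1,c_0/\gamma(\rho_i)]$, which may be chosen after $\rho_i$ is known.*

*Proof.* Constants in $O(\cdot)$ depend only on $\theta$, and in particular not on $\Gamma$. We write $p\sim q$ for $p=(1+O(\varepsilon))q$, and we take $\varepsilon$ small in terms of $\theta$.

By (3.3), $0\le-\gamma'\le\varepsilon$, so $\gamma(\rho)\le\varepsilon(1-\rho)$. The logarithmic derivatives of $\psi$ and $|\psi'|$ are bounded in absolute value by $\varepsilon/\gamma$. Hence each of $\gamma,\psi,\psi'$ changes only by a factor $1+O(\varepsilon)$ within distance $4\gamma(\rho)$ of $\rho$. We use this without further mention.

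Put $M=4/\theta$ and $c_0=\theta^3/(5M^2)$, and fix a unit vector $e\in X$. We first define points $x_n$ and half-spaces, and then check that the $x_n$ are the iterates.

*Step 1.* The form of the half-spaces.

Given $\rho_i$, let $\eta_i\in(\rho_i,1)$ solve $\eta_i-\gamma(\eta_i)=\rho_i$, and put
$$
\gamma_i=\gamma(\eta_i),\qquad\kappa_i=|\psi'(\eta_i)|,\qquad\varphi_i(\rho)=\psi(\eta_i)-\kappa_i(\rho-\eta_i).
$$
Thus $\varphi_i$ is a tangent line of $\psi$, $\gamma_i=\kappa_i\psi(\eta_i)$, and $\kappa_i^2\le\varepsilon$.

To each step $n$ of cycle $i$ we shall attach a vector $b_n\perp e$ with $\|b_n\|\le1/M$ and a number $c_n\ge0$. They determine the affine functions
$$
f_n(x)=\langle e+b_n,x\rangle+c_n,\qquad\ell_n=\varphi_i\circ f_n.
$$
The projection of $(x_n,0)$ onto the epigraph of $\ell_n$ is $(q_n,\ell_n(q_n))$, where
$$
q_n=x_n+d_n(e+b_n),\qquad d_n=\kappa_i\ell_n(q_n)=\frac{\kappa_i\ell_n(x_n)}{1+\kappa_i^2(1+\|b_n\|^2)}.\tag{3.4}
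$$
In all cases we shall have $f_n(x_n)=\rho_i+O(\gamma_i)$. Hence $\ell_n(x_n)>0$, as (3.4) requires, and
$$
d_n\sim\gamma_i,\qquad\ell_n(q_n)\sim\psi(\rho_i).\tag{3.5}
$$
If $Qx_n=q_n$, the cut (2.1) reads
$$
\langle e+b_n,w-x_n\rangle\ge t_nd_n(1+\|b_n\|^2).\tag{3.6}
$$

*Step 2.* The construction of the cycles.

Cycle $i$ uses $m_i$ orthonormal vectors $e_1,\dots,e_{m_i}$, orthogonal to $e$ and to the vectors of all other cycles. Put $s_i=\tau_i=0$ if $m_i=0$, and otherwise
$$
s_i=M\gamma_{i-1},\qquad\tau_i=\frac{s_i}{\theta\rho_{i-1}}=O(\gamma_{i-1}).
$$
The points $x_n$ of cycle $i$ are, in order,
$$
p_1=\bar\rho_i(e-\tau_ie_1),\qquad p_{j+1}=\rho_ie+s_i(e_1+\dots+e_j)\quad(1\le j\le m_i).
$$
Terms with a zero coefficient are omitted, and $\bar\rho_1=\rho_1=0$. We call the last step of a cycle *closing* and the others *inner*.

At the closing step $n$ of cycle $i$, put $c_n=0$ and $b_n=-\tau_{i+1}e_1^+$, where $e_1^+$ is the first vector of the next cycle. Define
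$$
\bar\rho_{i+1}=\frac{\rho_i}{1+\tau_{i+1}^2}+t_nd_n,\qquad
\rho_{i+1}=\bar\rho_{i+1}(1+\tau_{i+1}^2)+\tau_{i+1}s_{i+1}.
$$
Then (3.6) holds with equality at every point of cycle $i+1$. Also $\rho_{i+1}-\rho_i\sim t_n\gamma_i$, which gives (1) and $\rho_i\uparrow1$. Since $\tau_{i+1}^2\le\theta\gamma_i/4$, we have$$
\rho_{i+1}\ge\bar\rho_{i+1}\ge\rho_i+\tfrac23\theta\gamma_i.\tag{3.7}
$$
If $m_i\ge1$, then $s_i\sim M\gamma_i$, $\tau_i\bar\rho_i\sim s_i/\theta$, and $0\le\rho_i-\bar\rho_i=O(\gamma_i^2)$.

At the inner step $n$ with $x_n=p_j$, put $c_n=\theta\gamma_i/4$ and
$$
b_n=\sigma_1e_1\quad(j=1),\qquad b_n=\sigma_j\big(e_j-(1-\theta)e_{j-1}\big)\quad(j\ge2).
$$
We choose $\sigma_j\in[0,2/(3M)]$ so that (3.6) is an equality at $p_{j+1}$, that is,
$$
t_nd_n(1+\|b_n\|^2)=
\begin{cases}\rho_i-\bar\rho_i+\sigma_1(s_i+\tau_i\bar\rho_i),&j=1,\\ \sigma_js_i,&j\ge2.\end{cases}\tag{3.8}
$$
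By (3.5), the left side is the larger one at $\sigma_j=0$ and the smaller one at $\sigma_j=2/(3M)$. So a solution exists by continuity. From (3.8) and $\theta\le t_n\le1/2$ we obtain, for every inner step,
$$
\sigma_j\ge\frac{\theta^2}{2M},\qquad
\langle b_n,p_j\rangle\le-(1-O(\varepsilon))\frac{\theta\gamma_i}2,\qquad
\langle b_n,p_{j+1}\rangle\le\tfrac23\theta\gamma_i.\tag{3.9}
$$
Inspection of the coordinates also shows that
$$
\langle b_n,p_l\rangle\ge0\qquad(l\ne j).\tag{3.10}
$$

*Step 3.* Each $x_{n+1}$ is the projection of $0$ onto the intersection of the first $n$ half-spaces (3.6).

We first check that each cut contains all later points. An inner cut of cycle $i$ is an equality at the later points of that cycle. At points of later cycles it reduces to
$$
\langle e,w\rangle\ge\rho_i+\langle b_n,p_{j+1}\rangle,
$$
which holds by (3.7) and (3.9). The closing cut of cycle $i$ is an equality on cycle $i+1$. After that cycle it reduces to $\langle e,w\rangle\ge\rho_{i+1}-\tau_{i+1}s_{i+1}$, which also holds.

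It remains to write $x_{n+1}$ as a nonnegative combination of the normals $e+b_l$ of cuts that are active at $x_{n+1}$. For $i\ge2$, the point $p_1$ is a positive multiple of the preceding closing normal.

For $p_{j+1}$, put $\omega_{j+1}=0$ and $\omega_l=s_i+(1-\theta)\omega_{l+1}$ for $l=j,\dots,1$, so that $0<\omega_l\le s_i/\theta$. Writing $b^{(l)}$ for the vector attached to $p_l$, we have
$$
p_{j+1}=\sum_{l=1}^j\frac{\omega_l}{\sigma_l}(e+b^{(l)})+\Big(\rho_i-\sum_{l=1}^j\frac{\omega_l}{\sigma_l}\Big)e.
$$
By (3.9) and the choice of $c_0$,
$$
\sum_{l=1}^j\frac{\omega_l}{\sigma_l}\le\frac{2m_iMs_i}{\theta^3}\le\frac12\le\rho_i.
$$
Finally, $e$ is a positive combination of the active normals $e-\tau_ie_1$ and $e+\sigma_1e_1$.

*Step 4.* $\ell_l(q_n)\le\ell_n(q_n)$ for all $l$ and $n$.

Let $n$ belong to cycle $i$, and put $\xi=\langle e,q_n\rangle=\eta_i+O(\varepsilon\gamma_i)$. For every $l$,
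$$
f_l(q_n)-\xi=\langle b_l,x_n\rangle+d_n\langle b_l,b_n\rangle+c_l.\tag{3.11}
$$
Suppose first that $l$ belongs to cycle $i$. Since $M^{-2}\le\theta/32$, relations (3.9) and (3.10) give
$$
f_l(q_n)-\xi\ 
\begin{cases}
\le-\theta\gamma_i/8,&l=n\text{ inner},\\
\ge\theta\gamma_i/8,&l\ne n,\ l\text{ inner},\\
=d_n\tau_{i+1}^2=O(\gamma_i^2),&l=n\text{ closing},\\
=0,&l\ne n,\ l\text{ closing}.
\end{cases}\tag{3.12}
$$
Thus $f_l(q_n)\ge f_n(q_n)$, and the claim follows because $\varphi_i$ is decreasing.

To compare with the other cycles, we note that
$$
\ell_n(q_n)\ge\psi(\xi)-O(\kappa_i\gamma_i^2).\tag{3.13}
$$
For an inner step, this follows from (3.12) and $\psi(\xi)-\varphi_i(\xi)=O(\varepsilon\kappa_i\gamma_i)$. For a closing step, $\ell_n(x_n)=(1+\kappa_i^2)\psi(\eta_i)$, so (3.4) gives $d_n=\gamma_i(1+O(\tau_{i+1}^2))$. Then both $\xi$ and $f_n(q_n)$ equal $\eta_i+O(\gamma_i^2)$, which again proves (3.13).

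Now let $l$ belong to a cycle $j\ne i$. The inner products in (3.11) vanish, except in two cases: $l$ closes cycle $i-1$, or $n$ closes cycle $i$ and $j=i+1$. In these cases their contribution is $O(\gamma_i^2)$, since $s_i,\tau_i,\tau_{i+1},d_n$ are all $O(\gamma_i)$. Hence $f_l(q_n)\ge\xi'$ for some $\xi'=\xi-O(\gamma_i^2)$.

We have $|\eta_j-\eta_i|\ge(1-O(\varepsilon))\theta\gamma_i$, and so $|\eta_j-\xi'|\ge\theta\gamma_i/2$. By Taylor's formula and $\psi''\ge\Gamma|\psi'|$,
$$
\psi(\xi')-\varphi_j(\xi')=\int_{\xi'}^{\eta_j}(\rho-\xi')\psi''(\rho)\,d\rho\ge\frac{\Gamma\theta^2}{10}\kappa_i\gamma_i^2.
$$
Here we kept only the part of the integral within $\theta\gamma_i/2$ of $\xi'$. Consequently
$$
\ell_l(q_n)\le\varphi_j(\xi')\le\psi(\xi)+O(\kappa_i\gamma_i^2)-\frac{\Gamma\theta^2}{10}\kappa_i\gamma_i^2.
$$
For $\Gamma$ large in terms of $\theta$, this and (3.13) prove the claim.

*Step 5.* Conclusion.

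Let $K$ be the intersection of the epigraphs of all the $\ell_n$. Since $\ell_n(e)\le\varphi_i(1)\le\psi(1)=0$, we have $e\in K\cap X$, and so $R\le1$. By Step 4, $K$ contains $(q_n,\ell_n(q_n))$, which is therefore $P_Kx_n$. Thus $Qx_n=q_n$, and by Step 3 the $x_n$ are the iterates of (1.1). Assertion (2) follows from (3.5). ∎

**Theorem 3.4.** *For each $a\in[0,1)$ there is $c>0$ such that the following hold for every sequence $(\alpha_n)\subset[0,a]$.*

(i) *For every $N\ge1$ there is an instance of (3.2) in $\mathbb R^{N+1}$, with $K$ a polyhedron and $R\le1$, such that*
$$
\min_{n\le N}\operatorname{dist}(x_n,K)\ge cN^{-1/4},\qquad\|x_N-Qx_N\|\ge cN^{-1/4}.
$$

(ii) *There is a single instance of (3.2) in $\ell^2$, with $R\le1$, such that*
$$
\operatorname{dist}(x_n,K)\ge\frac c{n^{1/4}\log(n+1)}\qquad\text{for all }n\ge1.
$$

*Proof.* All constants depend only on $a$.

(i) If $K=\{w:\langle e,w\rangle\ge1\}$, then $\operatorname{dist}(x_n,K)=\|x_n-Qx_n\|\ge2^{1-n}$. So it suffices to treat large $N$. Take
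$$
\psi(\rho)=\delta(1-\rho)^{\Gamma+1},\qquad\delta=c_1N^{-1/4}.
$$
This function satisfies (3.3) when $c_1$ is small. On $[0,3/4]$, $\psi$ has order $\delta$ and $\gamma$ has order $\delta^2$.

There are $O(\delta^{-2})=O(\sqrt N)$ one-step cycles, so for large $N$ at least two of the steps $1,\dots,N-1$ remain after them. In each later cycle put $J=\lfloor c_0/\gamma(\rho_i)\rfloor\ge2$. If at most $J+1$ of these steps remain, let the cycle use all of them; otherwise let it have $J$ steps. Then step $N-1$ closes some cycle $i$.

By Lemma 3.3(1), passing from $1/2$ to $3/4$ takes at least a constant times $\delta^{-2}$ cycles, and $J$ is at least a constant times $\delta^{-2}$. Hence $\rho_i\in[1/2,3/4]$ if $c_1$ is small enough.

We modify step $N-1$ by taking $b_{N-1}=-\tau e_*$, where $e_*$ is a new orthonormal vector and $\tau^2=\theta\gamma_i/4$. All later half-spaces are discarded. Relations (3.7), (3.12), and (3.13) used only $\tau_{i+1}^2\le\theta\gamma_i/4$, so Steps 3 and 4 remain valid for $l,n\le N-1$. The next point is
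$$
x_N=\bar\rho_{i+1}(e-\tau e_*),\qquad\bar\rho_{i+1}\ge1/2.
$$

Let $K$ be the intersection of the first $N-1$ epigraphs with the half-space $\langle e_*,w\rangle\ge-\tau/4$. This half-space contains $e$ and all the points $(q_n,\ell_n(q_n))$ with $n<N$, so it does not change $x_1,\dots,x_N$. For $n<N$, the required bound follows from (3.5).

Since $\langle e_*,x_N\rangle\le-\tau/2$, while $\langle e_*,Qx_N\rangle=\langle e_*,P_Kx_N\rangle\ge-\tau/4$, both $\operatorname{dist}(x_N,K)$ and $\|x_N-Qx_N\|$ are at least $\tau/4$. This number has order $\delta$. The construction uses $e$, $e_*$, the vertical direction, and at most $N-2$ further vectors.

(ii) Write $r=1-\rho$ and take $\psi(\rho)=\delta\exp(-\Gamma r^{-3})$. Then
$$
\psi''/|\psi'|=3\Gamma r^{-4}-4r^{-1}\ge\Gamma,\qquad\gamma=3\Gamma r^{-4}\psi^2,
$$
and (3.3) holds for a small constant $\delta$. Choose every $m_i$ as large as allowed. Once $m_i\ge1$, cycle $i$ has at least
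$$
\frac{c_0}{\gamma(\rho_i)}\ge\frac{c_0}2\int_{\rho_i}^{\rho_{i+1}}\frac{d\rho}{\gamma(\rho)^2}
$$
steps. Suppose that step $n$ belongs to cycle $i$ and that $r=1-\rho_i$ is small. On $[\rho_i-r^4,\rho_i]$ the function $\gamma$ changes by a bounded factor, so
$$
n\ge c_2r^4\gamma(\rho_i)^{-2}\ge c_3r^{12}\psi(\rho_i)^{-4}.
$$
This implies both $r^{-3}=O(\log(n+1))$ and $\psi(\rho_i)\ge c_3^{1/4}r^3n^{-1/4}$. If $r$ is not small, $\psi(\rho_i)$ is bounded below. Lemma 3.3(2) completes the proof. ∎

*Remark 3.5.* Part (i) shows that both estimates of Theorem 3.1 have the optimal order. The examples are also instances of [1, Theorem 3.9]: take $C=H$, $f=h=0$, $A=I-P_K$, $B=I-P_X$, $r_n=\lambda_n=1$, and $S=I$.

For plain alternating projections, $x_{n+1}=P_XP_Kx_n$ with $x_1\in X$, the distances to $K$ are nonincreasing and their squares sum to at most $R^2$. Hence $\operatorname{dist}(x_n,K)\le R/\sqrt n$. The projection step in (1.1), which secures strong convergence to $P_Fx_1$, therefore raises the worst-case number of steps needed for error $\delta$ from $O((R/\delta)^2)$ to order $(R/\delta)^4$.

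The last theorem shows that the hypothesis of fixed mappings cannot be dropped from Theorem 3.1.

**Theorem 3.6.** (i) *Under (1.2),*
$$
\sum_{n\ge1}\operatorname{err}_n(x_n)^4\le L^4\theta^{-2}R^4.
$$

(ii) *Let $(\alpha_n)\subset[0,a]$, and let $(\delta_n)$ be a positive sequence in $\ell^4$. There are segments $K_n\subset\ell^2\times\mathbb R$ such that (3.2), with $P_{K_n}$ in place of $P_K$, satisfies the hypotheses of [1, Theorem 3.1], and*
$$
R\le4\theta^{-2}\|(\delta_n)\|_4,\qquad\operatorname{err}_n(x_n)\ge\delta_n\quad\text{for all }n.
$$

*Proof.* By Lemma 2.1 and (2.2), $\operatorname{err}_n(x_n)^4\le L^4R^2\theta^{-2}D_n$, which proves (i). For (ii), put $\eta=\theta^2/4$. By scaling, it is enough to assume $\|(\delta_n)\|_4=1$ and to obtain $R\le1$ and $\operatorname{err}_n(x_n)\ge\eta\delta_n$.

*Step 1.* The choice of the step lengths.

Put $h_n=(\sum_{j\ge n}\delta_j^4)^{1/4}$ and
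$$
E_1=1,\qquad E_{n+1}=\max\{E_n-\eta^2E_n^2,\ h_{n+1}\},\qquad d_n=\sqrt{E_n-E_{n+1}}.
$$
Then $E_n\ge h_n\ge\delta_n$, the sequence $(E_n)$ decreases strictly to $0$, and
$$
d_n\le\eta E_n,\qquad d_nE_n\ge\eta\delta_n^2.\tag{3.14}
$$
The second inequality is clear if $d_n=\eta E_n$. Otherwise $E_{n+1}=h_{n+1}$, and $\delta_n^4\le E_n^4-E_{n+1}^4\le4E_n^2d_n^2$.

*Step 2.* The trajectory.

Let $e,e_1,e_2,\dots$ be orthonormal in $X$. Put $x_1=0$ and $q_n=x_n+d_n(e+e_n)$, and let $x_{n+1}$ be the projection of $0$ onto the intersection of the first $n$ cuts (2.1) with $g_n=x_n-q_n$. Write $\rho_n=\langle e,x_n\rangle$.

By induction, the $n$th cut is $\langle e+e_n,w\rangle\ge c_n:=\rho_n+2t_nd_n$. Minimizing first over the coordinates $e_j$ gives
$$
x_n=\rho_ne+\sum_{j<n}(c_j-\rho_n)_+e_j,\qquad\rho_n=\sum_{j<n}(c_j-\rho_n)_+.
$$
In particular, $(\rho_n)$ is nondecreasing. The point $x_n+2t_nd_ne_n$ satisfies the first $n$ cuts. Together with the second part of (2.2), this gives $2\theta^2d_n^2\le D_n\le d_n^2$.

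Thus $\|x_n\|\le1$. Since $\|x_m-x_n\|^2\le\|x_m\|^2-\|x_n\|^2$ for $m>n$, the sequence converges. Its limit is
$$
p=\rho e+\sum_j(c_j-\rho)_+e_j,\qquad\text{where}\quad\sum_j(c_j-\rho)_+\le\rho=\lim_n\rho_n\le1.
$$
For $j\ge n$ we have $(c_j-\rho)_+\le d_j\le\eta E_n$. Therefore
$$
8\eta E_n\le\|p\|^2-\|x_n\|^2\le2(\rho-\rho_n)+\sum_{j\ge n}(c_j-\rho)_+^2\le2(\rho-\rho_n)+\eta E_n,
$$
and so $\rho-\rho_n\ge3\eta E_n$.

*Step 3.* The segments.

By Step 2 and (3.14), we may define $u_n>0$ by
$$
u_n^2=\langle q_n-x_n,p-q_n\rangle\ge d_n(\rho-\rho_n-2d_n)\ge\eta d_nE_n\ge\eta^2\delta_n^2.
$$
Let $K_n$ be the segment joining $(p,0)$ to $(q_n,u_n)$. The vector $(x_n-q_n,-u_n)$ is orthogonal to it. Hence $P_{K_n}x_n=(q_n,u_n)$ and $P_XP_{K_n}x_n=q_n$. So the $x_n$ are the iterates of (1.1), and $\operatorname{err}_n(x_n)\ge u_n\ge\eta\delta_n$.

The diameters of the $K_n$ tend to zero. Thus $P_{K_n}$ converges uniformly to the constant mapping with value $p$, whose fixed point set is $\{p\}=\bigcap_nK_n=F$. The hypotheses of [1, Theorem 3.1] hold, and $R=\|p\|\le1$. ∎

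*Remark 3.7.* Every positive null sequence agrees with some positive sequence in $\ell^4$ at infinitely many indices. Consequently, the hypotheses of [1, Theorem 3.1] imply no rate of convergence for $\operatorname{err}_n(x_n)$, however slow.
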